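# THE BIAS OF EFFICIENT ROBUST LOCATION ESTIMATES

Claude

*Autonomous unpublished manuscript*

Beran showed that a location functional can be Hellinger differentiable and fully efficient at a density $f$ without having a bounded influence curve. This paper measures the cost in bias. The density $f$ has finite Fisher information, bias is taken uniformly over a fixed Hellinger ball about $f$, and estimators need only have second moments of polynomial growth on that ball. If some estimator has bias $O(n^{-1}(\log n)^{-\beta})$ with $\beta>2$, the influence curve at $f$ must be bounded and uniformly continuous; $\beta=2$ does not suffice. Over all functionals efficient at the normal density and all such estimators, the smallest order of bias is $n^{-1}(\log n)^{-3/2}$. Exact orders are also found for the Gumbel and Laplace densities, and for gamma densities with shape above 2. They are attained by weakly continuous functionals that are differentiable, and efficiently estimable, at every density.

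*Key words and phrases.* Location functionals, Hellinger metric, influence curve, bias reduction, inverse theorems, polynomial approximation.

**1. Introduction.** Hampel (1974) proposed that a robust estimator should have a bounded and continuous influence curve. At the normal model this rules out full efficiency. Beran (1977) removed the conflict by calling a location functional robust when it is differentiable in the Hellinger metric. He built such functionals with a prescribed smooth derivative at the model density, and showed that the minimax derivative is the efficient one. His limit theorem for the associated estimator assumes a smooth, compactly supported data density, and he expected that less would do. Other fully efficient procedures that resist outliers were given by Lindsay (1994) and by Gervini and Yohai (2002). To first order, Hampel's conditions can be dispensed with.

A separate literature asks how small the bias of an estimator can be made. Doss and Sethuraman (1989) showed that removing bias can make the variance explode, and Derumigny and Schmidt-Hieber (2023) quantified the trade-off in nonparametric models. The work closest to ours concerns functions of a binomial parameter $p$. Jiao, Han and Weissman (2017) characterized the uniform bias of the jackknife and bootstrap through moduli of smoothness. For $p\log p$, unbiased estimation of an approximating polynomial lowers the bias from $n^{-1}$ to $(n\log n)^{-1}$; see Jiao, Venkat, Han and Weissman (2015) and Wu and Yang (2016). That device goes back to Lepski, Nemirovski and Spokoiny (1999), and it is also the source of the factor $n\log n$ below.

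In those papers the functional is given. In Beran's problem only its derivative at one shape is given, and the statistician may choose the rest. Can the choice be made so that the bias is negligible throughout a neighbourhood of the model?

We show that the influence curve at the model limits what any choice can achieve. Bias slightly below $n^{-1}$ forces both of Hampel's conditions. Efficiency at the normal is compatible with bias $O(n^{-1}(\log n)^{-3/2})$, and with no smaller order, whatever correction is applied. The functional in Beran's normal example is far from this limit: its uniform bias cannot even tend to zero. We construct functionals that reach the limit, and their estimators satisfy the conclusion of Beran's limit theorem with no assumption on the data density. For smooth influence curves we obtain necessary and sufficient conditions on a logarithmic scale of rates. For arbitrary curves and power rates between $n^{-1/2}$ and $n^{-1}$, the bounds agree up to a factor $(\log n)^{1/2}$.

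The observations $X_1,\dots,X_n$ are i.i.d. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathbb R)$, $\tau_a$ for translation by $a$, and $*$ for convolution. For densities, $H(g,h)=\|g^{1/2}-h^{1/2}\|$. A *location functional* satisfies $T(\tau_ag)=T(g)+a$. It is *differentiable* at $g$ if, for some $\rho_g\perp g^{1/2}$,
$$T(h)-T(g)=\langle\rho_g,h^{1/2}-g^{1/2}\rangle+o(H(h,g)).$$
When $\rho_g=2\psi_gg^{1/2}$, we call $\psi_g$ the *influence curve* at $g$.

The model density $f$ has distribution $F$ and finite Fisher information $I$. Thus $H(\tau_af,f)\le\kappa|a|$, where $\kappa=I^{1/2}/2$. Put $\mathscr B(r)=\{g:H(g,f)<r\}$. Call $\psi\in L_2(F)$ *admissible* if $\int\psi f=0$ and $-\int\psi f'=1$, and write $\rho=2\psi f^{1/2}$. By Theorems 2 and 5 of Beran (1977), influence curves of location functionals at $f$ are admissible, and the minimax robust one is the efficient curve $\psi_0=-f'/(If)$. The letter $C$ denotes constants that may change from line to line.

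**2. Lower bounds for bias.** Both the functional and its estimator are free in the following definition.

DEFINITION. A positive sequence $b_n$ is *attainable* for $(f,\psi)$ if there are a location functional $T$ with influence curve $\psi$ at $f$, statistics $T_n=T_n(X_1,\dots,X_n)$, and constants $r,A>0$ such that
$$\sup_{g\in\mathscr B(r)}E_gT_n^2=O(n^A),\qquad \sup_{g\in\mathscr B(r)}|E_gT_n-T(g)|=O(b_n).\tag{2.1}$$
It is *optimal* if it is attainable and no sequence that is $o(b_n)$ is attainable.

THEOREM 1. *Let $b_n$ be attainable for $(f,\psi)$.*

(i) *If $b_n=n^{-1}(\log n)^{-\beta}$ with $\beta>2$, then $\psi$ agrees $F$-a.e. with a bounded, uniformly continuous function.*

(ii) *If $b_n=n^{-1}(\log n)^{1/\gamma-2}$ with $\gamma>0$, then for some $c>0$*
$$\int\exp(c|\psi|^\gamma)f<\infty.\tag{2.2}$$

(iii) *If $b_n=(n\log n)^{-(1+\alpha)/2}$ with $0<\alpha<1$, then as $y\to\infty$ and $a\to0$,*
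$$F(|\psi|>y)=O(y^{-2/(1-\alpha)}),\qquad\|\tau_a\rho-\rho\|=O(|a|^\alpha).\tag{2.3}$$

*If a sequence of smaller order than the one in* (ii) *is attainable, then* (2.2) *holds for every $c$. If a sequence of smaller order than the one in* (iii) *is attainable, then* (2.3) *holds with $o$ in place of $O$.*

The proof follows the plan of Bernstein's inverse theorem (DeVore and Lorentz (1993), Chapter 7). It needs a Bernstein inequality for expectations of statistics, which we obtain from Hadamard's three lines theorem. Polyanskiy, Suresh and Wu (2017) used that theorem in another estimation problem.

For a bounded symmetric statistic $S$ of $n$ observations, the influence curve of $g\mapsto E_gS$ is
$$\varphi_S(x;g)=n\{E_gS(x,X_2,\dots,X_n)-E_gS\}.$$

LEMMA 1. *Let $n\ge3$ and $\Omega=(n\log n)^{1/2}$. Suppose that $|S|\le bn^A$, and that $|E_gS|\le b$ on $\mathscr B(3r)$. Then, with $C$ depending only on $r$ and $A$,*
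$$\|\varphi_S(\cdot;g)\|_\infty\le Cb\Omega^2,\qquad\|\varphi_S(\cdot;g)g^{1/2}\|\le Cb\Omega\qquad(g\in\mathscr B(2r)),\tag{2.4}$$
$$\|\varphi_S(\cdot;g)g^{1/2}-\varphi_S(\cdot;f)f^{1/2}\|\le Cb\Omega^2H(g,f)\qquad(g\in\mathscr B(r)).\tag{2.5}$$
*Here $\|\cdot\|_\infty$ is the Lebesgue essential supremum.*

PROOF. Take $b=1$. Suppose that $q$ is entire, that $|q(x)|\le1$ for real $|x|\le r$, and that $|q(x+iy)|\le n^{A+2}e^{4ny^2}$ everywhere. We claim that
$$|q'(0)|\le C\Omega,\qquad|q''(0)|\le C\Omega^2.\tag{2.6}$$
The function $q(z)e^{-nz^2}$ is bounded by $C$ on the real axis, and by $n^{A+7}$ on the strip $|y|\le(n^{-1}\log n)^{1/2}$. The three lines theorem, applied to each half of the strip, bounds it by $Ce^{(A+7)\Omega|y|}$. Hence $|q|\le C$ on the disc $|z|\le1/\Omega$, and Cauchy's estimate gives (2.6).

For any density $h$, put $g_z=g\cos^2z+h\sin^2z$ and $q(z)=\int S\prod_lg_z(x_l)\,dx$. Then
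$$\int|g_{x+iy}|\le\cosh2y\le e^{2y^2},\qquad H(g_x,g)\le|x|.$$
So (2.6) applies. Since $q''(0)=2\int\varphi_S(\cdot;g)h$, the first bound in (2.4) follows.

Next take $g_z=(g^{1/2}\cos z+\delta\sin z)^2$, where $\delta$ is a real unit vector orthogonal to $g^{1/2}$. The same two estimates hold, and $q'(0)=2\langle\varphi_S(\cdot;g)g^{1/2},\delta\rangle$. Since $\varphi_S(\cdot;g)g^{1/2}\perp g^{1/2}$, the second bound follows.

For (2.5), write $g^{1/2}=s_\vartheta$, where $s_z=f^{1/2}\cos z+\delta\sin z$, the unit vector $\delta$ is orthogonal to $f^{1/2}$, and $0\le\vartheta\le\pi/2$. Then $\vartheta\le2H(g,f)$. Fix $t\in[0,\vartheta]$ and a real unit vector $e$, and put
$$q(z)=\int e(x)\,\varphi_S(x;s_{t+z}^2)\,s_{t+z}(x)\,dx.$$
Here the integrals defining $\varphi_S$ extend it to complex arguments. This $q$ satisfies the growth condition. For real $|z|\le r$ we have $s_{t+z}^2\in\mathscr B(2r)$, so $|q(z)|\le C\Omega$ by (2.4). Therefore $|q'(0)|\le C\Omega^2$. Integration over $t$ gives (2.5). ∎

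PROOF OF THEOREM 1. Denote the radius in (2.1) by $3r$. Symmetrize $T_n$ and clip it at $\pm n^{A+2}$. This changes its mean on the ball by $O(n^{-2})$, so we may suppose that $T_n$ is bounded by a power of $n$ and that $b_n\ge n^{-2}$.

Put $\varphi_j=\varphi_{T_{4^j}}$, $\beta_j=b_{4^j}+b_{4^{j+1}}$ and $\Lambda_j=j^{1/2}2^j$. Apply Lemma 1, with a larger $A$, to the difference between $T_{4^{j+1}}$ and the $U$-statistic with kernel $T_{4^j}$. For large $j$, the function $\varphi_{j+1}-\varphi_j$ then satisfies (2.4) and (2.5) with $b=\beta_j$ and $\Omega=\Lambda_j$.

In all three cases $\sum\beta_j\Lambda_j<\infty$. Thus $\varphi_j(\cdot;g)g^{1/2}$ converges in $L_2$, uniformly on $\mathscr B(r)$. To identify the limit, let $g_t=g(1+tu)$, where $u$ is bounded and $\int ug=0$. The derivatives
$$\frac{d}{dt}E_{g_t}T_{4^j}=\int\varphi_j(\cdot;g_t)\,ug$$
converge uniformly for small $t$, so their limit is the derivative of $T(g_t)$. Taking $g=\tau_af$ with $a$ small, we conclude that
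$$\|\{\tau_a\psi-\varphi_j(\cdot;\tau_af)\}(\tau_af)^{1/2}\|\le C\sum_{l\ge j}\beta_l\Lambda_l=:x_j.\tag{2.7}$$
Also,
$$\|\varphi_j(\cdot;f)\|_\infty\le C\Big(1+\sum_{l<j}\beta_l\Lambda_l^2\Big)=:y_j.$$
Chebyshev's inequality, (2.5) and (2.7) now give, for $y>0$ and small $a$,
$$F(|\psi|>y_j+y)\le x_j^2/y^2,\qquad\|\tau_a\rho-\rho\|\le C(x_j+y_j|a|).\tag{2.8}$$

In case (ii), $x_j^2=O(3^{-j})$ and $y_j=O(j^{1/\gamma})$. Take $y=1$ to obtain (2.2). Under the hypothesis of smaller order, $y_j=o(j^{1/\gamma})$, and (2.2) holds for every $c$.

In case (iii), $x_j=O(\Lambda_j^{-\alpha})$ and $y_j=O(\Lambda_j^{1-\alpha})$. Take $y=\Lambda_j^{1-\alpha}$ in the first inequality of (2.8), and $\Lambda_j\asymp1/|a|$ in the second. Under the hypothesis of smaller order, each $O$ becomes $o$.

In case (i), $\sum\beta_j\Lambda_j^2<\infty$. Hence $\varphi_j(\cdot;g)$ converges in $L_\infty(\mathbb R)$, uniformly on $\mathscr B(r)$, to a limit $\varphi(\cdot;g)$. Each $\varphi_j$ is continuous from the Hellinger metric to $L_\infty$, and therefore so is $\varphi$. As above, the right derivative of $T((1-t)g+th)$ at zero is $\int\varphi(\cdot;g)h$, for every density $h$. Equivariance then gives $\varphi(\cdot;\tau_af)=\tau_a\varphi(\cdot;f)$. It follows that
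$$\|\tau_a\varphi(\cdot;f)-\varphi(\cdot;f)\|_\infty\to0\qquad(a\to0).$$
So $\varphi(\cdot;f)$ is the $L_\infty$ limit of its mollifications, and has a bounded, uniformly continuous version. By (2.7) it equals $\psi$, $F$-a.e. ∎

REMARK. The conclusions about the size of $\psi$ did not use equivariance. They remain true if the ball in (2.1) is replaced by a gross error neighbourhood $\{(1-\varepsilon)f+\varepsilon g\}$, where $0<\varepsilon<1$ is fixed and $g$ ranges over all densities. To see this, apply the proof to $g\mapsto T((1-\varepsilon)f+\varepsilon g)$, whose derivative along $f(1+tu)$ is $\varepsilon\int\psi uf$. Estimate this functional by replacing each observation, with probability $1-\varepsilon$, by a draw from $f$, and averaging $T_n$ over the replacements.

Condition (vi) of Beran's Theorem 8 asks for a quadratic remainder in the Hellinger expansion. With an unbounded influence curve, this condition is much more costly than Theorem 1 suggests. The proof uses rapid oscillation, in the spirit of Donoho (1988) and Ritov and Bickel (1990).

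THEOREM 2. *Let $T$ have influence curve $\psi$ at $f$, and suppose that for $g$ near $f$*
$$|T(g)-T(f)-\langle\rho,g^{1/2}-f^{1/2}\rangle|\le KH^2(g,f).\tag{2.9}$$
*If $F(|\psi|>K)>0$, then for each $r>0$ there is a $\Delta>0$ such that $\sup_{\mathscr B(r)}|E_gT_n-T(g)|\ge\Delta$ for every $n$ and every statistic $T_n$ with finite second moments on $\mathscr B(r)$.*

PROOF. Choose a set $E$ with $|\int_E\psi f|>KF(E)$. Let $r_m$ be Rademacher functions for the restriction of $F$ to $E$, extended by zero. Put $g_m=f(1+tr_m)$, with $t>0$ small and fixed. The products $\prod_{l\le n}(1+tr_m(x_l))$ tend weakly to 1 in $L_2(F^n)$. Hence $E_{g_m}T_n\to E_fT_n$ as $m\to\infty$.

On the other hand, $g_m^{1/2}-f^{1/2}=f^{1/2}(-c1_E+c'r_m)$, where $c>0$ and $c'$ depend only on $t$. So $H^2(g_m,f)=2cF(E)$, and (2.9) gives
$$\liminf_m|T(g_m)-T(f)|\ge2c\Big\{\Big|\int_E\psi f\Big|-KF(E)\Big\}.$$
Take $\Delta$ to be half the right side. ∎

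In Beran's normal example, $T(g)=D+\langle\tau_D\rho,g^{1/2}\rangle$, where $D$ is the median of $g$ and $\psi(x)=x$. Here $D=O(H(g,f))$, $\langle\tau_D\rho,f^{1/2}\rangle=-D+O(D^2)$ and $\|\tau_D\rho-\rho\|=O(|D|)$. Thus (2.9) holds and Theorem 2 applies. A different construction is needed.

**3. Weakly continuous location functionals.** We split the influence curve into bounded pieces. Each piece is allowed to act only while the corresponding feature of the data stays near its model value.

Let $k$ be the density of $\sum_{m\ge1}2^{-m}U_m$, where the $U_m$ are independent and uniform on $[-1,1]$. This classical kernel is even, infinitely differentiable and supported on $[-1,1]$. Put $k_\theta(t)=\theta^{-1}k(t/\theta)$.

DEFINITION. An *expansion* of $\psi$ is a representation in $L_2(F)$,
$$\psi=\sum_{i\ge1}a_i\,k_{\theta_i}*w_i,\tag{3.1}$$
with the following properties. The $w_i$ are Borel functions with values in $[0,1]$. The scales $\theta_i\in(0,1]$ tend to zero. With $\pi_i=\int w_if$ and $c_i=|a_i|(\pi_i^{1/2}+\theta_i)$, we have $\sum c_i\theta_i^{-\delta}<\infty$ for some $\delta\in(0,1)$.

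For a distribution $G$, put $p_i(G,t)=\int w_i(x-t)\,dG(x)$. Since $p_i(F,t)^{1/2}=\|w_i^{1/2}\tau_{-t}f^{1/2}\|$,
$$|p_i(F,t)^{1/2}-\pi_i^{1/2}|\le\kappa|t|.\tag{3.2}$$
In particular, the $i$th term of (3.1) has $L_2(F)$ norm at most $Cc_i$.

Fix $\varepsilon\in(0,\frac12)$ and let $\mathscr G_L=\{G:G[-L,L]\ge1-\varepsilon\}$. Every distribution has a weak neighbourhood, and hence a Hellinger neighbourhood, inside some $\mathscr G_L$.

THEOREM 3. *Let $\psi$ be admissible and have an expansion. There is a location functional $T$, defined and weakly continuous on the set of all distributions, that is differentiable at every density and has influence curve $\psi$ at $f$. The formula for its influence curve defines a function $\psi_G$ for every $G$. Both $T(G)$ and $\int\psi_G^2\,dG$ are bounded on each $\mathscr G_L$.*

PROOF. Fix $\varepsilon<\varepsilon_1<\varepsilon_2<\frac12$. Let $W_0$ be the $N(0,\sigma^2)$ cdf, let $W=k*W_0$, and put
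$$\ell_0(G,t)=\int W_0(t-x)\,dG(x),\qquad\ell(G,t)=\int W(t-x)\,dG(x).$$
As functions of $t$, both are diffeomorphisms of $\mathbb R$ onto $(0,1)$. Choose $\sigma$ so large that $\ell_0(F,t)$ and $\ell(F,t)$ lie in $(\varepsilon_2,1-\varepsilon_2)$ for $|t|\le2$. For each $L$ there are $L'$ and $c>0$ such that, for all $G\in\mathscr G_L$,
$$\ell,\ell_0<\varepsilon_1\ \ (t\le-L'),\qquad\ell,\ell_0>1-\varepsilon_1\ \ (t\ge L'),\qquad\partial_t\ell\ge c\ \ (|t|\le L').\tag{3.3}$$

Define $Y_i$ by $Y_i(\ell(F,t))=k(t/\theta_i)$, with $Y_i=0$ outside $(0,1)$. Its support is an interval of length at most $C\theta_i$ inside $(\varepsilon_2,1-\varepsilon_2)$. Let $\zeta$ be smooth and compactly supported, with $\zeta(x)=x$ for $|x|\le(1+\kappa)^2$. Put
$$d_i=\theta_i(\pi_i^{1/2}+\theta_i),\qquad Z_i(p)=\zeta((p-\pi_i)/d_i),\qquad h_i(u)=Z_i(u^2).$$
On the support of $h_i$ we have $|u|\le C(\pi_i^{1/2}+\theta_i)$. The chain rule gives
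$$|Y_i^{(m)}|+|h_i^{(m)}|\le C\theta_i^{-m},\qquad0\le m\le5.\tag{3.4}$$

Let $\lambda_i=a_id_i/\theta_i$, so that $|\lambda_i|=c_i$. Define the translation invariant functionals
$$Q_i(G)=\lambda_i\int Y_i(\ell(G,t))\,Z_i(p_i(G,t))\,dt.$$
For densities, $\ell$ and $p_i$ are bounded quadratic forms in $g^{1/2}$, and locally the integral extends only over $[-L',L']$. So $Q_i$ is differentiable, with influence curve
$$\lambda_i\int\big[Y_i'(\ell)Z_i(p_i)\{W(t-x)-\ell\}+Y_i(\ell)Z_i'(p_i)\{w_i(x-t)-p_i\}\big]\,dt.\tag{3.5}$$
This expression is defined for every $G$.

On $\mathscr G_L$, (3.3) shows that the integrands vanish outside a set of $t$ of measure at most $C\theta_i$. Moreover $w_i(X-t)$ has variance at most $p_i$, and $p^{1/2}Z_i'(p)=h_i'(p^{1/2})/2$. By (3.4), therefore,
$$|Q_i(G)|\le Cc_i\theta_i,\qquad\text{and (3.5) has }L_2(G)\text{ norm at most }Cc_i.\tag{3.6}$$

Now take $G=F$. By (3.2), $Z_i'(p_i(F,t))=1/d_i$ for $|t|\le\theta_i$. Up to an additive constant, (3.5) thus equals
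$$a_i(k_{\theta_i}*w_i)(x)+\int\mu_i(t)W(t-x)\,dt,$$
where $\mu_i$ is supported in $[-1,1]$ and $\int|\mu_i|\le Cc_i$. With $\mu=\sum\mu_i$, the second terms sum to $\int(k*\mu)(t)W_0(t-x)\,dt$.

To cancel them, define $J$ on $[0,1]$ by $J(0)=0$ and $J'(\ell_0(F,t))=(k*\mu)(t)$. Then $J$ is smooth and $J'$ is supported in $(\varepsilon_2,1-\varepsilon_2)$. Set
$$T(G)=\int\{J(1)1_{t>0}-J(\ell_0(G,t))\}\,dt+\sum_iQ_i(G).\tag{3.7}$$
The first term is differentiable, with influence curve $-\int J'(\ell_0)\{W_0(t-x)-\ell_0\}\,dt$. Let $\psi_G$ be the sum of this expression and all the expressions (3.5). The bounds on $\mathscr G_L$ follow from (3.3) and (3.6). Also $\psi_F=\psi$, since the two differ by a constant and both have mean zero.

Fix a density $g$. Integrating (3.6) along great circle arcs from $g^{1/2}$ shows that $\sum_{i>m}Q_i$ changes by at most $CH(h,g)\sum_{i>m}c_i$ between $g$ and a nearby density $h$. Hence $T$ is differentiable at $g$, with influence curve $\psi_g$.

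By (3.7), $T(\tau_aG)=T(G)+J(1)a$. Differentiation along $a\mapsto\tau_af$ gives $J(1)=-\int\psi f'=1$. So $T$ is a location functional.

Finally, let $G_m\to G$ weakly. Then $\ell$ and $\ell_0$ converge pointwise in $t$. Also $p_i(G_m,\cdot)\to p_i(G,\cdot)$ in $L_1[-L',L']$. This is clear for continuous $w_i$, and follows in general from tightness and local $L_1$ approximation of $w_i$. Each term of (3.7) therefore converges, and the series converges uniformly by (3.6). ∎

Adding a constant to $T$ gives $T(f)$ any prescribed value.

**4. Estimators with small bias.** We approximate (3.7) by a polynomial in $G$ of degree about $(n\log n)^{1/2}$, and estimate that polynomial without bias.

THEOREM 4. *Let $T$ be the functional* (3.7), *and let $\Omega_n=(n\log n)^{1/2}$. There are statistics $T_n$ such that, for every $L$ and uniformly over $G\in\mathscr G_L$,*
$$E_GT_n-T(G)=O\Big(n^{-2}+\sum_ic_i\theta_i\min\{1,(\theta_i\Omega_n)^{-4}\}\Big),\tag{4.1}$$
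$$nE_G\Big\{T_n-T(G)-n^{-1}\sum_{l=1}^n\psi_G(X_l)\Big\}^2\to0.\tag{4.2}$$

In particular, at every density $g$ the limit law of $n^{1/2}\{T_n-T(g)\}$ is $N(0,\|\rho_g\|^2/4)$, the optimal law in Beran's Theorems 6 and 8. The proof needs polynomial approximations that remain localized.

LEMMA 2. *Let $0<\theta\le1$ and $\Omega\ge1/\theta$. Let $h$ be smooth, with support $E\subset[-D,D]$ and $|h^{(m)}|\le\theta^{-m}$ for $0\le m\le5$. Put*
$$\omega(x)=\int_E\Omega(1+\Omega|x-y|)^{-2}\,dy,\qquad e_m=\theta^{-\min(m,2)}\,\Omega^{\max(m-2,0)}.$$
*There is a polynomial $P$ of degree at most $C\Omega$ such that, for $x\in[0,1]$,*
$$|P^{(m)}(x)-h^{(m)}(x)|\le C\theta^{-m}(\theta\Omega)^{-4}\omega(x)\qquad(m=0,1),\tag{4.3}$$
$$|P^{(m)}(x)|\le C^{m+1}e_m\,\omega(x)\qquad(m\ge0).\tag{4.4}$$
*If $h$ is even, then $P(u)=R(u^2)$ for a polynomial $R$, and*
$$p^{m/2}|R^{(m)}(p)|\le C^{m+1}e_m\qquad(0\le p\le1,\ m\ge0).\tag{4.5}$$
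*The constant $C$ depends only on $D$.*

PROOF. Let $V$ have a real, even, smooth Fourier transform that is supported in $[-1,1]$ and equals 1 near zero. Then $V$ is entire, $|V(z)|\le C(1+|z|)^{-2}e^{|\operatorname{Im}z|}$, and its derivatives at zero are uniformly bounded.

Put $D_1=D+1$, and let $V_N$ be the Taylor polynomial of $V$ of degree $N=\lceil4eD_1\Omega\rceil$. Then $|V_N(z)|\le Ce^{|z|}$ everywhere, and $|V-V_N|\le C2^{-N}$ for $|z|\le2D_1\Omega$. For real $|x|\le D_1$ and complex $v$, it follows that
$$|V_N(\Omega(x+v))|\le C(1+\Omega|x|)^{-2}e^{3\Omega|v|}.$$
To check this, compare $V_N$ with $V$ when $|v|\le D_1$, and use the exponential bound otherwise.

Define $P(z)=\int\Omega V_N(\Omega(z-y))h(y)\,dy$. Moving derivatives onto $h$ gives
$$|P^{(m)}(x+v)|\le C\theta^{-m}e^{3\Omega|v|}\omega(x)\qquad(x\in[0,1],\ v\in\mathbb C,\ m\le2).\tag{4.6}$$
This proves (4.4) for $m\le2$. For larger $m$, apply Cauchy's estimate to $P''$ on a circle of radius $(m-2)/\Omega$.

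Let $\tilde V$ have Fourier transform $(1-\hat V(\xi))\xi^{-4}$. Then $|\tilde V(x)|\le C(1+|x|)^{-2}$, and
$$h-\Omega V(\Omega\,\cdot)*h=\Omega^{-3}\,\tilde V(\Omega\,\cdot)*h^{(4)}.$$
The right side is at most $C(\theta\Omega)^{-4}\omega$ in absolute value. Replacing $V$ by $V_N$ adds at most $C\Omega^{-4}\omega$ on $[0,1]$. The same argument applies to $h'$, which proves (4.3).

Now let $h$ be even, so that $P$ is even. Since $\omega\le2$, (4.5) holds for $m\le1$. Next,
$$R'(u^2)=\tfrac12\int_0^1P''(tu)\,dt,\qquad u^2R''(u^2)=\tfrac14P''(u)-\tfrac12R'(u^2).$$
By (4.6), both are bounded by $C\theta^{-2}e^{3\Omega|v|}$ at $u=p^{1/2}+v$. For $p>0$ and $j\ge1$, each point of the circle $|z-p|=jp^{1/2}/\Omega$ has a square root within $j/\Omega$ of $p^{1/2}$. Cauchy's estimate therefore gives
$$p^{j/2}\{|(R')^{(j)}(p)|+|(pR'')^{(j)}(p)|\}\le C\theta^{-2}(e^3\Omega)^j,$$
and this also holds for $j=0$. The identity $pR^{(j+2)}=(pR'')^{(j)}-j(R')^{(j)}$ completes the proof. ∎

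PROOF OF THEOREM 4. Put $\Omega=\eta\Omega_n$, with a small constant $\eta$ to be chosen. For each of the finitely many $i$ with $\theta_i\ge1/\Omega$, apply Lemma 2 to $Y_i$ and $h_i$. By (3.4), this is permitted after division by a fixed constant. We obtain polynomials $P_i$ and $R_i$ approximating $Y_i$ and $Z_i$.

Let $\omega_i$ be the weight belonging to $Y_i$. Then $\int\omega_i\le C\theta_i$, and $\omega_i\le C\theta_i/\Omega$ outside $(\varepsilon_1,1-\varepsilon_1)$. By (3.3),
$$\int_{|t|\le\log n}\omega_i(\ell(G,t))\,dt\le C\theta_i\qquad(G\in\mathscr G_L).\tag{4.7}$$
Also extend $J$ to a smooth compactly supported function. Lemma 2, with $\theta=1$, gives a polynomial $P_0$ approximating it.

For large $n$, let $U_i(t)$ be the $U$-statistic that is unbiased for $P_i(\ell(G,t))R_i(p_i(G,t))$. Let $U_0(t)$ be the one that is unbiased for $P_0(\ell_0(G,t))$. Their degrees are at most $C\Omega\le n/2$. Define
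$$T_n=\int_{|t|\le\log n}\Big\{1_{t>0}-U_0(t)+\sum_{\theta_i\ge1/\Omega}\lambda_iU_i(t)\Big\}\,dt.\tag{4.8}$$
Once $\log n\ge L'$, the range of integration includes every $t$ that contributes to (3.7).

*Bias.* By (4.3) and (4.4),
$$|P_i(\ell)R_i(p)-Y_i(\ell)Z_i(p)|\le C(\theta_i\Omega)^{-4}\omega_i(\ell).$$
By (4.7), a retained term contributes bias at most $Cc_i\theta_i(\theta_i\Omega)^{-4}$. An omitted term contributes at most $Cc_i\theta_i$, by (3.6). The term in $J$ contributes $O(\Omega^{-4}\log n)$. This proves (4.1).

*Linear part.* Fix $i$ and $t$. Put $\Pi(\ell,p)=P_i(\ell)R_i(p)$, $\xi_l=(W(t-X_l),w_i(X_l-t))$ and $y=E_G\xi_l$. The Hoeffding decomposition of $U_i(t)$ is
$$U_i(t)=\sum_{m\ge0}\frac{(n-m)!}{m!\,n!}\sum D^m\Pi(y)[\xi_{l_1}-y,\dots,\xi_{l_m}-y],\tag{4.9}$$
where the inner sum runs over ordered $m$-tuples of distinct indices. Indeed, both sides are symmetric, affine in each $\xi_l$, and equal to $\Pi$ on the diagonal.

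The terms with $m=1$ give the sample average of (3.5), with $P_i,R_i$ in place of $Y_i,Z_i$ and with $|t|\le\log n$. Lemma 2 yields
$$|P_i'R_i-Y_i'Z_i|+p^{1/2}|P_iR_i'-Y_iZ_i'|\le C\theta_i^{-1}(\theta_i\Omega)^{-4}\omega_i(\ell).$$
So the linear part of $T_n$ is the sample average of a centred function whose $L_2(G)$ distance from $\psi_G$ is at most
$$C\Omega^{-4}\log n+C\sum_ic_i\min\{1,(\theta_i\Omega)^{-4}\}.$$
This tends to zero.

*Higher terms.* The two coordinates of $\xi_l$ have variances at most 1 and $p=p_i(G,t)$. Also $e_je_{m-j}\le e_m$. Hence one summand of order $m$ in (4.9) has $L_2$ norm at most
$$\sum_j\binom mj|P_i^{(j)}(\ell)|\,p^{(m-j)/2}|R_i^{(m-j)}(p)|\le C^{m+1}e_m\,\omega_i(\ell).$$
Summands with different index sets are orthogonal. The whole term of order $m$ therefore has norm at most $(2/n)^{m/2}(m!)^{-1/2}$ times this bound.

Since $\sum_jx^j(j!)^{-1/2}\le2^{1/2}e^{x^2}$, the terms with $m\ge2$ have total norm at most
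$$C\theta_i^{-2}n^{-1}e^{C_0\Omega^2/n}\,\omega_i(\ell).$$
Here $C_0$ does not depend on $i$, $t$, $G$, $L$ or $\eta$. The same bound holds for $U_0(t)$, with scale 1 and weight at most 2. By (4.7), the higher terms of $T_n$ have norm at most
$$Cn^{-1+C_0\eta^2}\Big(\log n+\sum_{\theta_i\ge1/\Omega}c_i/\theta_i\Big)\le Cn^{-1+C_0\eta^2}\,\Omega^{1-\delta}.$$
Choose $\eta$ with $C_0\eta^2<\delta/2$. The last bound is then $o(n^{-1/2})$, which proves (4.2). ∎

REMARK. The functional $T$ is translation equivariant. The estimator (4.8) is not exactly so, because of its finite range of integration.

**5. Optimal bias rates.** It remains to find economical expansions. Let $\chi_\theta$ be the uniform density on $[-\theta,\theta]$. The definition of $k$ gives $k_{2\theta}=k_\theta*\chi_\theta$.

Suppose that $v_0,v_1,\dots$ are bounded Borel functions and that $k_{2^{-j}}*v_j\to\psi$ in $F$-measure. Put
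$$z_0=v_0,\qquad z_j=v_j-\chi_{2^{-j}}*v_{j-1}.$$
The partial sums of $\sum_jk_{2^{-j}}*z_j$ are then $k_{2^{-j}}*v_j$. For each $j$, choose a finite Borel partition $\{E_l\}$ of the line and bounds $|z_j|\le M_l$ on $E_l$. Define
$$\Gamma_j=\sum_lM_l\{F(E_l)^{1/2}+2^{-j}\}.$$
Splitting each $z_j1_{E_l}$ into positive and negative parts produces terms of the form (3.1), at scale $2^{-j}$, whose weights $c_i$ sum to at most $2\Gamma_j$.

For admissible $\psi$, $0<\alpha<3$ and real $s$, summation in (4.1) now gives the rule
$$\Gamma_j=O(2^{-j\alpha}j^s)\quad\Longrightarrow\quad(n\log n)^{-(1+\alpha)/2}(\log n)^s\ \text{ is attainable}.\tag{5.1}$$
The moment condition in (2.1) follows from (4.2) and Theorem 3. Every rate below is attained through (5.1), so the functionals and estimators have all the properties in Theorems 3 and 4.

THEOREM 5. *Let $\psi$ be admissible.*

(i) *Suppose that $\psi$ is twice continuously differentiable on $\mathbb R$, with $|\psi'|+|\psi''|\le C(1+|\psi|)$. Let $\gamma>0$. Then $n^{-1}(\log n)^{1/\gamma-2}$ is attainable if and only if* (2.2) *holds for some $c>0$.*

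(ii) *If* (2.3) *holds with $0<\alpha<1$, then $(n\log n)^{-(1+\alpha)/2}(\log n)^{1/2}$ is attainable.*

PROOF. Write $\theta=2^{-j}$. In both parts, $v_j$ is $\psi$ clipped to an interval $[-y_j,y_j]$.

(i) Necessity is Theorem 1(ii). For sufficiency, take $y_j=M(j+1)^{1/\gamma}$, with $M$ so large that $F(|\psi|>y_{j-1}/2)=O(4^{-j})$. The function $v_j$ has Lipschitz constant at most $Cy_j$. Hence $k_\theta*v_j\to\psi$ pointwise, and everywhere
$$|z_j|\le y_j-y_{j-1}+Cy_j\theta\le Cj^{1/\gamma-1}.$$
If $|\psi(x)|\le y_{j-1}/2$ and $j$ is large, no clipping occurs within distance $\theta$ of $x$. Taylor's formula then gives $|z_j(x)|\le Cy_j\theta^2$. The partition into this set and its complement has $\Gamma_j=O(2^{-j}j^{1/\gamma-1})$. Apply (5.1).

(ii) Take $y_j=\theta^{\alpha-1}$. The tail condition in (2.3) gives $\|(\psi-v_j)f^{1/2}\|\le C\theta^\alpha$. For $|t|\le\theta$, both conditions together give
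$$\|(\tau_tv_j-v_j)f^{1/2}\|\le\|\tau_t(v_jf^{1/2})-v_jf^{1/2}\|+y_j\kappa\theta\le C\theta^\alpha.$$
Thus $k_\theta*v_j\to\psi$ in $L_2(F)$, $\|z_jf^{1/2}\|\le C\theta^\alpha$, and $|z_j|\le2^{j+1}\theta^\alpha$.

Partition the line into $\{|z_j|\le\theta^\alpha\}$ and the sets $\{2^{l-1}\theta^\alpha<|z_j|\le2^l\theta^\alpha\}$ for $1\le l\le j+1$. The Cauchy–Schwarz inequality gives $\Gamma_j=O(\theta^\alpha j^{1/2})$. Apply (5.1). ∎

REMARKS. The restriction $\beta>2$ in Theorem 1(i) is sharp. Let $f$ be standard normal, and let $\psi$ be the admissible multiple of $\operatorname{arsinh}x$, which is unbounded. The proof of (i), with $y_j=M\log(j+2)$, gives $\Gamma_j=O(2^{-j}/j)$. So $n^{-1}(\log n)^{-2}$ is attainable.

If an admissible $\psi$ and its first two derivatives are bounded, the choice $v_j=\psi$ gives $\Gamma_j=O(4^{-j})$, and hence bias $o(n^{-3/2})$. At the normal, such curves come arbitrarily close to full efficiency. The barrier in the next theorem is therefore a cost of exact efficiency.

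We do not know whether the factor $(\log n)^{1/2}$ in (ii) can always be removed. There is no gap in the following cases.

THEOREM 6. *For the minimax robust influence curve $\psi_0$, the following rates are optimal.*

| Model density $f$ | Optimal bias |
|---|---|
| standard normal | $n^{-1}(\log n)^{-3/2}$ |
| Gumbel, $\exp(-x-e^{-x})$ | $(n\log n)^{-1}$ |
| Laplace, $\frac12e^{-\lvert x\rvert}$ | $(n\log n)^{-3/4}$ |
| gamma with shape $\nu>2$ | $(n\log n)^{-(1-1/\nu)}$ |

PROOF. For the normal, $\psi_0(x)=x$, and (2.2) holds with $\gamma=2$ exactly when $c<\frac12$. For the Gumbel, $\psi_0(x)=1-e^{-x}$, and (2.2) holds with $\gamma=1$ exactly when $c<1$. In both cases Theorem 5(i) gives attainability, and Theorem 1 excludes every smaller order.

Again write $\theta=2^{-j}$. For the Laplace density, $\psi_0=\operatorname{sgn}$. With $v_j=\psi_0$, the function $z_j$ is bounded by 2 and vanishes off $[-\theta,\theta]$ for $j\ge1$. So $\Gamma_j=O(\theta^{1/2})$, and (5.1) applies with $\alpha=\frac12$ and $s=0$. The jump of $\rho$ gives $\|\tau_a\rho-\rho\|\ge c|a|^{1/2}$ for small $a$. Theorem 1 therefore excludes every smaller order.

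For the gamma density, $\psi_0(x)=(\nu-2)\{1-(\nu-1)/x\}$ for $x>0$. Thus $F(|\psi_0|>y)\asymp y^{-\nu}$. Theorem 1, with $\alpha=1-2/\nu$, excludes every order smaller than the one stated.

To attain that order, put $x_j=\theta^{2/\nu}$ and $v_j(x)=\psi_0(\max(x,x_j))$. The set $\{x\le3x_{j-1}\}$ has probability $O(\theta^2)$, and $|z_j|\le C/x_j$ there. It contributes $O(\theta/x_j)$ to $\Gamma_j$. For larger $x$ we have $|z_j(x)|\le C\theta^2x^{-3}$. Divide this range into intervals $(x,2x]$ until the left endpoint exceeds 1, and finish with a half-line. The piece with left endpoint $x$ contributes at most
$$C\theta^2x^{-3}(x^{\nu/2}+\theta)\le C\theta^2x^{-2}.$$
These contributions sum to $O(\theta^2/x_j^2)$. Hence $\Gamma_j=O(\theta/x_j)=O(\theta^{1-2/\nu})$, and (5.1) applies. ∎

By the remark after the proof of Theorem 1, the normal, Gumbel and gamma rates are also optimal over gross error neighbourhoods with any fixed contamination fraction in $(0,\frac12)$. For the upper bound, choose $\varepsilon$ in Section 3 larger than that fraction.

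EXAMPLE. Bias becomes a first order matter when estimates are averaged. Let $f$ be standard normal. Divide $N=N_n$ observations into groups of size $n$, and let $\bar T$ be the average of the group estimates $T_n$. Then
$$NE_g\{\bar T-T(g)\}^2=n\operatorname{Var}_gT_n+N\{E_gT_n-T(g)\}^2.\tag{5.2}$$

Suppose that $N=o(n^2\log^3n)$, and use the functional and estimator that attain the normal rate in Theorem 6. Then (5.2) converges to $\int\psi_g^2g$, uniformly over the densities in each $\mathscr G_L$. The limit equals 1 at every translate of $f$.

Suppose instead that $N/(n^2\log^3n)\to\infty$. Then no minimax robust functional has group estimates for which (5.2) stays uniformly bounded on a Hellinger ball about $f$. Such a functional is bounded near $f$, so a bound on (5.2) would give (2.1) with $b_n=N^{-1/2}$, contrary to Theorem 6. Thus averaging over groups of size $n$ can combine efficiency at the normal with uniform root-$N$ accuracy near it up to $N$ of order $n^2\log^3n$, and no further.
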